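\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]

\title{Testing Tail Weight Via Three Tail Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hazard rate of a distribution indicates whether its tail is light or heavy, and it is natural to ask how many samples reveal which is the case. The main theorem of Aliakbarpour, Biswas, Ravichandran, and Rubinfeld (ALT 2023) gives a polynomial bound for this problem under smoothness assumptions. We give a short, self-contained proof of that bound. Our tester compares the empirical tail probabilities at three equally spaced points, and its analysis needs only one-variable calculus and Chebyshev's inequality. The argument also yields a smaller bound, and shows that a bounded density is enough for polynomially many samples to suffice. A change of tester is necessary: we show that the original bucketing algorithm fails at the stated sample size.
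\end{abstract}

\section{Introduction}

Distribution testing asks how many samples are needed to decide whether an unknown distribution has a given property or violates it substantially. One property of practical interest is the weight of the tail, that is, how quickly large values become rare. Aliakbarpour, Biswas, Ravichandran, and Rubinfeld~\cite{ABRR} posed this as a testing problem on a continuous, unbounded domain. This paper gives a simpler proof of their sample complexity theorem.

\paragraph{Our Setting}
We use the model of~\cite{ABRR}. The tester receives independent samples from a bounded, non-increasing density on $[0,\infty)$ with a smooth quantile function. The distribution is \emph{light-tailed} if its hazard rate never decreases. It is \emph{$(\alpha,\rho)$-heavy-tailed} if the hazard rate has slope below $-\alpha$ throughout an interval of mass at least $\rho$.

\paragraph{Our Contributions}
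Theorem~4.1 of~\cite{ABRR} expresses its bound through a quantity $k$ that is polynomial in $1/\alpha$, $1/\rho$, and the smoothness parameters. The bound, recalled in~\eqref{eq:budget}, is at least $k^3\log k$. We prove it for the whole range of parameters, with no added assumption.

\begin{theorem}[informal statement]
With $O(k^3)$ samples, one can tell light-tailed distributions from $(\alpha,\rho)$-heavy-tailed ones with probability at least $9/10$.
\end{theorem}

The complete proof is in Sections~\ref{sec:proxy} and~\ref{sec:main}. Section~\ref{sec:extensions} lowers the bound to $O(k^2)$. It also gives a polynomial bound without smoothness of the quantile function, which answers a question raised in~\cite[Section~2]{ABRR}.

The theorem in~\cite{ABRR} ends by naming a particular bucketing algorithm as one that attains the bound. We do not prove that clause. Appendix~\ref{app:bucket} shows that it is false as printed, so the bound has to be proved with another algorithm. Our proof does not depend on the appendix.

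\paragraph{Our Approach}
Let $G(x)$ be the probability of exceeding $x$. For an exponential distribution, $G(x)$, $G(x+h)$, $G(x+2h)$ form a geometric progression. Our proxy $S(x)$ is the amount by which the third term exceeds the geometric continuation of the first two. It is never positive for a light tail, and it is noticeably positive at the start of a heavy-tailed interval.

Two features keep the analysis short. First, $S$ is tied to the hazard rate by an exact identity, so the step $h$ need not be small and no derivative is approximated. Second, $S$ is a Lipschitz function of three probabilities, so it can be estimated by counting. In contrast, \cite{ABRR} estimate the ratio of the first two derivatives of the quantile function. That takes buckets at two scales, four sample sets, error bounds for difference quotients, two case analyses for a ratio whose denominator may be small, and concentration of order statistics. None of these is needed here.

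\paragraph{Related Work}
It is classical that the hazard rate is non-decreasing exactly when $\log G$ is concave; see Barlow, Marshall, and Proschan~\cite{BMP}. The work closest to our tester is that of Hall and Van Keilegom~\cite{HVK}, and the idea of checking this concavity at three equally spaced points, with no smoothing, is taken from them. They integrate the positive part of the second difference of the logarithm of the empirical tail over a compact range, and calibrate the test by the bootstrap. Durot~\cite{Durot} and Groeneboom and Jongbloed~\cite{GJ} instead use the greatest convex minorant of the empirical cumulative hazard, the latter measuring the discrepancy on the probability scale, as we do. The analyses in~\cite{HVK,GJ} are mainly asymptotic. What we add is a Lipschitz form of the three-point comparison and a lower bound on it that is uniform over the heavy-tailed class. We know of no proof of the bound of~\cite{ABRR} since the argument given there.

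On finite domains, testers for monotone hazard rate were given in~\cite{ADK,CDGR}; their sample complexity grows with the domain size. Learning a distribution and then inspecting the estimate is a standard strategy in property testing. Indeed, \cite[Appendix~G.2]{ABRR} report experiments with a baseline that learns the CDF and differentiates it numerically. Our estimate for the empirical tail is the textbook Glivenko--Cantelli argument.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Throughout, $f$ is a continuous density on $[0,\infty)$ with CDF $F$ and tail $G=1-F$. The \emph{hazard rate} is $H=f/G=-(\log G)'$, defined wherever $G>0$. Given independent samples $X_1,\dots,X_n$ from $f$, we write $\hat G(x)$ for the fraction of them that exceed $x$.

\paragraph{Defining the Classes}
The following notions are those of~\cite[Definitions~2.1--2.3]{ABRR}.

\begin{definition}\label{def:tails}
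A distribution is \emph{light-tailed} if $H$ is non-decreasing. For $\alpha>0$ and $0<\rho<1$, it is \emph{$(\alpha,\rho)$-heavy-tailed} if $H'<-\alpha$ on some interval $[x_1,x_2]$ with $F(x_2)-F(x_1)\ge\rho$.
\end{definition}

\begin{definition}\label{def:wb}
A distribution is \emph{well-behaved} if $f$ is non-increasing, differentiable, and at most $\beta$, and if on $[0,1-\zeta]$ the functions $(F^{-1})'$ and $(F^{-1})''$ are $B_1$-Lipschitz and $B_2$-Lipschitz, respectively.
\end{definition}

\paragraph{Problem Statement}
The tester knows the parameters and receives samples from a well-behaved distribution that is either light-tailed or $(\alpha,\rho)$-heavy-tailed. It must say which, with probability at least $9/10$. Theorem~4.1 of~\cite{ABRR} asserts that $O(N)$ samples suffice, where
\begin{equation}\label{eq:budget}
N=\max\left\{\frac{\beta^3B_1}{\alpha\rho^2},\,k\right\}k^2\log k\,\sqrt{\sqrt{B_1}+1},
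\qquad
k=\max\left\{c\,\frac{\beta^4B_1(2B_1+B_2)}{\alpha\rho^2},\,\frac4\rho\right\}.
\end{equation}
The absolute constant $c>0$ is left unspecified there, and any value will do here. That theorem takes $\zeta\le 1/(2k)$, which is at most $\rho/8$. We assume only that $\zeta<\rho$.

\section{A Three-Point Proxy for the Tail}\label{sec:proxy}

This section defines the proxy, shows that it separates the two classes, and introduces its empirical version.

\subsection{Defining the Proxy Quantity}
Fix the step $h=\rho/(2\beta)$. With the convention $0/0=0$, define for $x\ge0$
\[
S(x)=G(x+2h)-\frac{G(x+h)^2}{G(x)}.
\]

\begin{theorem}\label{thm:proxy}
Suppose that $f\le\beta$.
\begin{itemize}[noitemsep]
\item If $f$ is light-tailed, then $S(x)\le0$ for every $x\ge0$.
\item If $f$ is $(\alpha,\rho)$-heavy-tailed on $[x_1,x_2]$, then $S(x_1)\ge\dfrac{\alpha\rho^2}{16\beta^2}\,G(x_1)$.
\end{itemize}
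\end{theorem}

\begin{proof}
If $G(x+2h)=0$, then $S(x)\le0$. Otherwise, integrating $H=-(\log G)'$ gives
\begin{equation}\label{eq:identity}
S(x)=\frac{G(x+h)^2}{G(x)}\left(e^{D(x)}-1\right),
\qquad\text{where}\quad
D(x)=\int_x^{x+h}\bigl(H(t)-H(t+h)\bigr)\,dt.
\end{equation}
In the light-tailed case $D(x)\le0$, which proves the first item.

In the heavy-tailed case, $x_2-x_1\ge\rho/\beta=2h$. Thus $H'<-\alpha$ on $[x_1,x_1+2h]$, and $D(x_1)\ge\alpha h^2$. Since $G(x_1)\ge\rho=2\beta h$, we also have $G(x_1+h)\ge G(x_1)-\beta h\ge G(x_1)/2$. Now~\eqref{eq:identity} and $e^D-1\ge D$ give $S(x_1)\ge\alpha h^2G(x_1)/4$, which is the second item.
\end{proof}

\subsection{Size of the Gap}
It remains to bound $G(x_1)$ from below. This is our only use of smoothness. The bound on $-f'$ in the proof is also used in~\cite{ABRR}.

\begin{lemma}\label{lem:mass}
If $f$ is well-behaved and $(\alpha,\rho)$-heavy-tailed on $[x_1,x_2]$, then $\beta B_1\,G(x_1)>1$.
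\end{lemma}

\begin{proof}
Evaluate $f$, $f'$, $G$, and $H'$ at $x_1$. We have $f>0$, because the density is non-increasing and $G>0$. As $F(x_1)\le1-\rho<1-\zeta$, the Lipschitz condition gives $-f'/f^3=(F^{-1})''(F(x_1))\le B_1$. Finally, $H'=(f'G+f^2)/G^2$ is negative, so
\[
f^2<-f'G\le B_1f^3G\le\beta B_1f^2G.\qedhere
\]
\end{proof}

\subsection{Test Statistic in Terms of Counts}
The test statistic is the proxy of the empirical distribution, again with $0/0=0$:
\[
\hat S(x)=\hat G(x+2h)-\frac{\hat G(x+h)^2}{\hat G(x)}.
\]
It is a right-continuous step function that can jump only at the points $X_i$, $X_i-h$, and $X_i-2h$. Its maximum over $x\ge0$ can therefore be found in $O(n\log n)$ time by sorting.

\section{Main Result}\label{sec:main}

We now state the theorem and the algorithm, and then give the proof in four parts. Set
\[
\gamma=\frac{\alpha\rho^2}{\beta^3B_1},\qquad m=\left\lceil\frac{256}{\gamma}\right\rceil .
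\]

\begin{theorem}\label{thm:main}
Let $f$ be well-behaved and either light-tailed or $(\alpha,\rho)$-heavy-tailed. With $n=3m^3$ samples, Algorithm~\ref{alg:test} identifies the class of $f$ with probability at least $9/10$. Consequently, the two classes can be distinguished with $O(k^3)$ samples, and in particular with $O(N)$ samples.
\end{theorem}

\begin{algorithm}[H]
\caption{Three-Point Test}\label{alg:test}
\begin{algorithmic}[1]
\State Draw $n$ samples and form $\hat S$ with step $h=\rho/(2\beta)$.
\State Output \textsc{Heavy} if $\hat S(x)>\gamma/32$ for some $x\ge0$, and \textsc{Light} otherwise.
\end{algorithmic}
\end{algorithm}

\subsubsection*{\textsc{Part 1/4:} $\hat G$ approximates $G$.}
We claim that, with probability at least $11/12$,
\begin{equation}\label{eq:uniform}
|\hat G(x)-G(x)|\le 2/m\qquad\text{for all }x.
\end{equation}
Choose $q_j$ with $F(q_j)=j/m$ for $0<j<m$, and put $q_0=-\infty$ and $q_m=\infty$, where $\hat G$ and $G$ agree. Each $\hat G(q_j)$ has mean $G(q_j)$ and variance at most $1/(4n)$. By Chebyshev's inequality and a union bound, $|\hat G(q_j)-G(q_j)|\le1/m$ for all $j$, except with probability at most $m\cdot m^2/(4n)=1/12$. When this holds, monotonicity gives, for $q_j\le x\le q_{j+1}$,
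\[
G(x)-\frac2m\le G(q_{j+1})-\frac1m\le\hat G(x)\le G(q_j)+\frac1m\le G(x)+\frac2m .
\]

\subsubsection*{\textsc{Part 2/4:} $\hat S$ approximates $S$.}
The pairs $(G(x),G(x+h))$ and $(\hat G(x),\hat G(x+h))$ both lie in the convex set $\{(a,b):0\le b\le a\}$. On this set $b^2/a$ is continuous, and away from the origin its partial derivatives $-b^2/a^2$ and $2b/a$ are at most $1$ and $2$ in absolute value. Adding the error in the term $\hat G(x+2h)$, we see that~\eqref{eq:uniform} implies
\begin{equation}\label{eq:close}
|\hat S(x)-S(x)|\le(1+2+1)\cdot\frac2m\le\frac{\gamma}{32}\qquad\text{for all }x\ge0.
\end{equation}

\subsubsection*{\textsc{Part 3/4:} The output is correct.}
Assume~\eqref{eq:close}. If $f$ is light-tailed, then $S\le0$ by Theorem~\ref{thm:proxy}, so $\hat S\le\gamma/32$ everywhere and the output is \textsc{Light}. If $f$ is heavy-tailed, then $S(x_1)>\gamma/16$ by Theorem~\ref{thm:proxy} and Lemma~\ref{lem:mass}, so $\hat S(x_1)>\gamma/32$ and the output is \textsc{Heavy}.

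\subsubsection*{\textsc{Part 4/4:} The sample size is within the bound.}
If $\beta B_1\le1$, then by Lemma~\ref{lem:mass} no well-behaved distribution is heavy-tailed, and we can answer \textsc{Light} without samples. Otherwise~\eqref{eq:budget} gives $k\ge2c\beta B_1/\gamma\ge2c/\gamma$. Since also $k\ge4$, we get $m=O(k)$ and $n=O(k^3)$, while $N\ge k^3\log k$. This proves Theorem~\ref{thm:main}.\qed

\section{Fewer Samples and Weaker Assumptions}\label{sec:extensions}

Two improvements come at no extra cost if we quote the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant~\cite{DKW,Massart}. It states that $\Pr[\sup_x|\hat G(x)-G(x)|>\epsilon]\le2e^{-2n\epsilon^2}$ for every distribution and every $\epsilon>0$.

\begin{corollary}\label{cor:extensions}
Light-tailed and $(\alpha,\rho)$-heavy-tailed distributions can be distinguished with probability at least $9/10$ using
\begin{enumerate}[noitemsep]
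\item $O(k^2)$ samples, if they are well-behaved;
\item $\lceil256\beta^2/(\alpha\rho^3)\rceil^2$ samples, if their densities are only assumed to be continuous and at most $\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $n=m^2$, the event~\eqref{eq:uniform} fails with probability at most $2e^{-8}$, and Parts~2--4 give the first item. For the second, also replace $\gamma$ by $\alpha\rho^3/\beta^2$, and in Part~3 use $G(x_1)\ge\rho+G(x_2)>\rho$ in place of Lemma~\ref{lem:mass}.
\end{proof}

The second item is consistent with the hardness result of~\cite[Section~5]{ABRR}, in which the region of decreasing hazard rate is scattered over many short intervals.

\appendix

\section{Discussion of the Bucketing Algorithm}\label{app:bucket}

This appendix explains why Theorem~\ref{thm:main} cannot be proved with the algorithm of~\cite{ABRR}. Let $U_{(r)}$ be the $r$-th smallest of $n$ independent uniform samples from $[0,1]$. It has density $n\binom{n-1}{r-1}u^{r-1}(1-u)^{n-r}$, mean $p=r/(n+1)$, and variance $p(1-p)/(n+2)$. By Stirling's formula, the density is $O(\sqrt n)$ when $1/4\le p\le3/4$.

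\paragraph{The Concentration Step}
The proof in~\cite[Appendix~E]{ABRR} uses the bound $\Pr[|U_{(r)}-p|\ge t]\le2\exp(-16(n+2)^2t^2)$, in which the sub-Gaussian variance proxy $1/(4(n+2))$ has been squared. This bound would force the variance to be $O(n^{-2})$, whereas for $p=1/2$ it is $1/(4(n+2))$. The slip affects the algorithm's guarantee as well as its proof.

\paragraph{The Algorithm}
Take $k$ to be an integer with $k^2$ dividing $n+1$. The bucketing algorithm~\cite[Section~3.4 and Algorithm~1]{ABRR} draws four independent sets of $n$ samples. Writing $I^{(l)}[i,j]$ for the sample of rank $(ik+j)(n+1)/k^2$ in set $l$, it computes
\[
L_1[i]=I^{(1)}[i,1]-I^{(2)}[i,0],\qquad
L_2[i]=I^{(3)}[i,1]-I^{(4)}[i,0],\qquad
T_i=\frac{L_1[i]}{k\,(L_1[i+1]-L_2[i])}.
\]
It reports a light tail only if, at every interior index $i$ and with $z=i/k$,
\[
T_i\ge1-z-\frac{\alpha(1-z)^2}{2\beta^3B_1}.
\]

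\begin{claim}
Let $\beta=1$, $\alpha\le B_1$, and $0<\zeta\le1/(2k)$. There is a well-behaved light-tailed distribution on which the bucketing algorithm is correct with probability $O(\sqrt n/k^3+1/k)$.
\end{claim}

\begin{proof}
We may assume that $k$ is large. Let $f(x)=1$ on $[0,1-\zeta]$, and let $f(x)=\exp\bigl(-\pi(x-1+\zeta)^2/(4\zeta^2)\bigr)$ for larger $x$. This is a differentiable, non-increasing density with $F^{-1}(u)=u$ on $[0,1-\zeta]$, so it is well-behaved. Since $\log f$ is concave, $1/H(x)=\int_0^\infty f(x+t)/f(x)\,dt$ is non-increasing, so $f$ is light-tailed.

Take $i=\lfloor k/2\rfloor$. A correct answer requires $T_i\ge1/4$. Generate the samples by applying $F^{-1}$ to uniform ones. By Chebyshev's inequality, except with probability $O(1/n)=O(1/k)$, the six uniform order statistics that determine $T_i$ are at most $3/4$, where $F^{-1}$ is the identity. It is therefore enough to bound $\Pr[T_i\ge1/4]$ for uniform samples.

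Condition on the first three sample sets. The event $T_i\ge1/4$ implies $|L_1[i+1]-L_2[i]|\le4|L_1[i]|/k$, which confines $I^{(4)}[i,0]$ to a fixed interval of length $8|L_1[i]|/k$. The density of $I^{(4)}[i,0]$ is $O(\sqrt n)$, and the formulas for the mean and variance give $\mathbb E|L_1[i]|\le k^{-2}+n^{-1/2}$. Hence
\[
\Pr[T_i\ge1/4]=O\!\left(\frac{\sqrt n}{k}\left(\frac1{k^2}+\frac1{\sqrt n}\right)\right)=O\!\left(\frac{\sqrt n}{k^3}+\frac1k\right).\qedhere
\]
\end{proof}

Now fix $\alpha$, $B_1$, and $B_2$, and let $\rho\to0$. Then $k\to\infty$ and $N=\Theta(k^3\log k)$, so with $O(N)$ samples the success probability of the bucketing algorithm on these instances tends to zero. It needs $\Omega(k^6)$ samples on them, whereas Algorithm~\ref{alg:test} succeeds with $O(k^2)$.

\end{document}
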